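\documentclass[9pt,technote]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newenvironment{pfof}[1]{\vspace{1ex}\noindent{\itshape Proof of #1.}\hspace{0.3em}}{\hfill$\square$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Polynomial-time Limits of Transfer Stabilization from a Noisy Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how conservative a design method must be if it certifies a stabilizing gain for a linear target system from noisy target data, noisy data of a source system, and a bound on the distance between the two. A method has a given loss if it succeeds whenever the problem remains quadratically stabilizable after the three a priori bounds are enlarged by the corresponding factors. For the noisy-source linear matrix inequality (LMI) of Li, De Persis, Tesi and Monshizadeh, the loss is unbounded. We show that all three factors can be reduced to $1+\eta$ in polynomial time, for every fixed $\eta>0$, if both disturbance bounds have condition number below a fixed constant. Suppose instead that only the source bound has condition number at most $\chi$, and allow a fixed factor of at least $10$ on both disturbance bounds. Then, unless $\mathrm{P}=\mathrm{NP}$, the least factor on the distance that is attainable in polynomial time is $\Theta(\chi)$. An explicit LMI attains this order.
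\end{abstract}

\begin{IEEEkeywords}
Data-driven control, transfer stabilization, conservatism, computational complexity
\end{IEEEkeywords}

\section{Introduction}
Direct data-driven control designs a feedback law from measurements without first selecting a model \cite{DT}. Under an energy bound on the disturbance, the systems that explain the measurements form a matrix ellipsoid, and their quadratic stabilization is equivalent to an LMI \cite{WCM,BDTp}. This equivalence is usually lost when several pieces of information are combined. Sufficient conditions are available for intersections of ellipsoids \cite{BDTt}, for data supplemented by prior knowledge \cite{BSA}, and for Minkowski sums \cite{KS1,KS2}. Exact conditions are known for special priors such as stabilizability \cite{Sha}. With affine structural priors, exact tests are NP-hard \cite{Zha}, as they are for interval matrices \cite{Nem}.

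Data from a similar system are one such additional piece of information. They have been used for identification in \cite{Xin,MC} and for control by Li, De Persis, Tesi and Monshizadeh \cite{Li}. In \cite{Li}, a \emph{target} system with few samples lies within distance $\epsilon$ of a \emph{source} system with many. If the source data are noisy, the possible targets form the intersection of one ellipsoid with the Minkowski sum of another ellipsoid and a ball. Li et al.\ enclose the sum in a larger ball and apply the S-procedure. They note that the resulting LMI is only sufficient and that other enclosures could be used. This leaves open how much could be gained by a better enclosure, or by any efficient method at all.

\medskip
\subsubsection*{Contribution}
We show that the answer depends on the condition numbers $\chi_S$ and $\chi_T$ of the source and target disturbance bounds.

If both are bounded by a constant, then all but an arbitrarily small fixed part of the conservatism relative to quadratic stabilization can be removed in polynomial time (Theorem~\ref{th:ptas}). This includes bounds that are multiples of the identity, as in all case studies of \cite{Li}. The data matrices may be arbitrarily ill conditioned. The reason is that, after a small enlargement of the bounds, a worst-case target differs from a reference model by a matrix whose rank is bounded independently of the dimension. We prove this with the slowly varying cutoffs known in operator theory as quasicentral approximate units \cite{Arv}.

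If $\chi_S\le\chi$ and $\chi_T$ is unrestricted, then an explicit LMI loses a factor $10\chi$ on $\epsilon$ and a factor $10$ on each disturbance bound (Theorem~\ref{th:lmi}). Unless $\mathrm P=\mathrm{NP}$, every polynomial-time method that certifies its gain loses $\Omega(\chi)$ on $\epsilon$, whatever fixed factor is allowed on the disturbance bounds (Theorem~\ref{th:hard}). The same holds with the roles of $\epsilon$ and the source disturbance bound exchanged.

The analysis of the LMI combines two known tools: the Sedaev--Sparr interpolation theorem (see \cite{Spa,Ame}) and the Gaussian argument of Ben-Tal and Nemirovski \cite{BN}. The lower bound starts from norm maximization over a polytope, whose inapproximability is known \cite{Bri}. Its new part is a realization of that problem by trajectories with $\chi_S$ only linear in the loss. To our knowledge, neither the approximation scheme nor the order $\Theta(\chi)$ has appeared before.

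\medskip
\subsubsection*{Outline}
Section~\ref{s:setup} defines the loss of a design method. Section~\ref{s:main} contains the approximation scheme, the LMI and the lower bound, in this order. Section~\ref{s:cases} evaluates the LMIs of \cite{Li} on two first order systems, and Section~\ref{s:concl} concludes. Two technical lemmas are proved in the Appendix.

\section{Problem setup}\label{s:setup}
\subsection{Notation and preliminaries}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\cond(M)=\|M\|\|M^{-1}\|$, and $\mathbf 1$ for the all-ones vector. An asterisk marks a block fixed by symmetry. For $R\succ0$ and $R'\succeq0$, the parallel sum $R:R'=R-R(R+R')^{-1}R$ satisfies
\begin{equation}\label{eq:par}
h^\top(R:R')h=\min_{h_1+h_2=h}\ h_1^\top Rh_1+h_2^\top R'h_2,
\end{equation}
and the minimizer is linear in $h$.

Inputs to algorithms are rational, and $\poly$ denotes a polynomial in their bit length that may change from line to line. We use three published results.

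\begin{fact}[ellipsoid method, {\cite[Sec.~3.2]{GLS}}]\label{f:ell}
Let a closed convex set $\mathcal F$ lie in a known ball of radius $2^{\poly}$. Suppose that a polynomial-time test either accepts a given rational point or separates it from $\mathcal F$ by a hyperplane. Then in polynomial time one can find an accepted point or conclude that $\mathcal F$ contains no ball of a prescribed radius $2^{-\poly}$.
\end{fact}

\begin{fact}[\cite{Bie}, based on \cite{Bar}]\label{f:qp}
Consider minimizing a quadratic function under a fixed number of quadratic inequalities, one of them strictly convex, and assume feasibility. In time polynomial in the bit length and in $\log(1/\nu)$, one can find a point that violates each constraint by at most $\nu$ and whose value is at most the minimum plus $\nu$.
\end{fact}

\begin{fact}[label cover, \cite{ALMSS,Raz,Fei}]\label{f:lc}
For every $s>0$ there are an integer $a$ and a polynomial-time map with the following property. It sends a Boolean formula to a bipartite graph on $\mathcal U\cup\mathcal V$, regular on $\mathcal V$, with a map $\pi_e:\{1,\dots,a\}\to\{1,\dots,a\}$ for each edge $e$. A labeling $l$ of the vertices satisfies $e=(u,v)$ if $\pi_e(l(u))=l(v)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $s$ of them.
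\end{fact}

\subsection{Loss of a transfer design}
As in \cite{Li}, the source ($j=S$) and the target ($j=T$) obey
\[
x_j(i+1)=A_jx_j(i)+B_ju_j(i)+d_j(i),
\]
with $n$ states and $m$ inputs. One trajectory of each system is recorded. The matrix $W_j$ has the stacked samples $(x_j(i),u_j(i))$ as columns, and $X_{j1}$ has the successor states $x_j(i+1)$. We put $\mathbf A_j=W_jW_j^\top$. It is known that $\sum_i d_j(i)d_j(i)^\top\preceq\Delta_j\Delta_j^\top$ and that the matrices $[A_j\ B_j]$ are within distance $\epsilon>0$.

We identify a system with $Z=[A\ B]^\top\in\R^{p\times n}$, where $p=n+m$. For factors $c_\epsilon,c_S,c_T\ge1$, let $\Sigma(c_\epsilon,c_S,c_T)$ be the set of all $Z$ for which some $Z_S$ satisfies
\begin{subequations}\label{eq:set}
\begin{align}
\|Z-Z_S\|/\epsilon&\le c_\epsilon,\\
\|(W_S^\top Z_S-X_{S1}^\top)\Delta_S^{-\top}\|&\le c_S,\label{eq:setS}\\
\|(W_T^\top Z-X_{T1}^\top)\Delta_T^{-\top}\|&\le c_T.
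\end{align}
\end{subequations}
We abbreviate $\Sigma(c)=\Sigma(c,c,c)$ and $\Sigma=\Sigma(1)$. Thus $\Sigma$ is the set of possible targets, denoted by $\mathcal E_T\cap\Upsilon_S(\epsilon)$ in \cite{Li}. The following assumption holds throughout.

\begin{assumption}\label{as}
The matrix $W_S$ has full row rank, the matrices $\Delta_S,\Delta_T\in\R^{n\times n}$ are nonsingular, and $\Sigma$ is nonempty.
\end{assumption}

No rank condition is imposed on $W_T$. We write $\chi_j=\cond(\Delta_j)$. For $P=P^\top\in\R^{n\times n}$ and $Y\in\R^{m\times n}$, let
\[
\Xi=\begin{bmatrix}P\\Y\end{bmatrix},\qquad
\mathcal L(Z)=\begin{bmatrix}P&Z^\top\Xi\\ \ast&P\end{bmatrix}.
\]
Then $\mathcal L(Z)\succ0$ means that $P\succ0$ and $(A+BK)P(A+BK)^\top\prec P$ for $K=YP^{-1}$. A set is \emph{quadratically stabilizable} if one pair $(P,Y)$ gives $\mathcal L\succ0$ on it. It has \emph{margin} $\mu>0$ if one pair with $\|P\|,\|Y\|\le1$ gives $\mathcal L\succeq\mu I$ on it. Our sets are compact, so they are quadratically stabilizable exactly when they have some margin.

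A \emph{design method} receives the trajectories, the bounds $\epsilon,\Delta_S,\Delta_T$ and a tolerance $\mu>0$, all in binary. It either reports failure or returns a gain $K$ for which $A+BK$ is Schur stable throughout $\Sigma$. It has \emph{loss} $(c_\epsilon,c_S,c_T)$ if it returns a gain whenever $\Sigma(c_\epsilon,c_S,c_T)$ has margin $\mu$.

\begin{problem}
Determine which losses are attainable by design methods that run in polynomial time.
\end{problem}

\section{Main results}\label{s:main}
We first treat the case where both condition numbers are bounded. We then drop the bound on $\chi_T$ and prove an upper and a lower bound on the loss.

\subsection{Well-conditioned bounds on both systems}

\begin{theorem}\label{th:ptas}
Fix $\chi\ge1$ and $\eta>0$. On instances with $\chi_S,\chi_T\le\chi$, there is a polynomial-time design method with loss $(1+\eta,1+\eta,1+\eta)$. The degree of the polynomial depends on $\chi$ and $\eta$.
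\end{theorem}

A Lyapunov inequality that fails at $Z$ fails along one vector $y$, and the failure depends on $Z$ only through $Zy$. The next lemma reproduces $Zy$ by a low-rank change of any reference model.

\begin{lemma}\label{l:rank}
Let $g_j(Z)=(D_jZ-C_j)N_j$ for $j=1,\dots,k$, where $N_j\in\R^{n\times n}$ and $\cond(N_j)\le\chi$. Suppose that $\|g_j(Z_0)\|\le1$ and $\|g_j(Z_1)\|\le1$ for all $j$. For every $y\in\R^n$ and $\delta>0$ there is a symmetric matrix $\Psi$ of rank at most $(4k+1)^{8\chi/\delta}$ such that $\Psi y=y$ and
\[
\|g_j(Z_0+(Z_1-Z_0)\Psi)\|\le1+\delta,\qquad j=1,\dots,k.
\]
\end{lemma}

\begin{pfof}{Lemma~\ref{l:rank}}
Put $F_j=g_j(Z_0)$, $G_j=g_j(Z_1)$, $L=\lceil8\chi/\delta\rceil$ and $\kappa=\pi/(2L)$. Let $\mathcal T$ consist of the matrices $F_j^\top G_j$, $N_j$ and their transposes. Define
\[
V_0=\operatorname{span}\{y\},\qquad V_{l+1}=V_l+\textstyle\sum_{T\in\mathcal T}TV_l ,
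\]
so that $\dim V_l\le(4k+1)^l$. Split $\R^n$ orthogonally into levels $0,\dots,L$, namely $V_0$, $V_1\ominus V_0$, \dots, $V_{L-1}\ominus V_{L-2}$ and $V_{L-1}^\perp$.

Since $\mathcal T$ is closed under transposition, each $T\in\mathcal T$ is block tridiagonal. A matrix supported on one block diagonal has the norm of its largest block. Hence, for scalars $t_{ll'}$ with $t_{ll}=0$ and $|t_{l,l\pm1}|\le\kappa$,
\begin{equation}\label{eq:band}
\big\|[\,t_{ll'}T_{ll'}\,]_{l,l'}\big\|\le2\kappa\|T\|.
\end{equation}
Let $\mathsf S$ and $\mathsf C$ act on level $l$ as $\sin\theta_l$ and $\cos\theta_l$, where $\theta_l=\kappa(L-l)$. Put $\Psi=\mathsf S^2$. Then $\Psi y=y$, and the range of $\Psi$ is $V_{L-1}$, which gives the rank bound.

Fix $j$ and drop the index. We have
\begin{multline}\label{eq:split}
g(Z_0+(Z_1-Z_0)\Psi)\\
=F\mathsf C^2+G\mathsf S^2+(G-F)N^{-1}(\Psi N-N\Psi).
\end{multline}
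The function $\sin^2$ is $1$-Lipschitz, so by \eqref{eq:band} the last term has norm at most $4\kappa\chi$. For $T=F^\top G$, the blocks of $\mathsf CT\mathsf S-\mathsf ST\mathsf C$ are $\sin(\theta_{l'}-\theta_l)T_{ll'}$. Its norm is therefore at most $2\kappa$. For a unit vector $v$, this gives
\begin{align*}
&\|F\mathsf C^2v+G\mathsf S^2v\|^2
\le\|\mathsf C^2v\|^2+\|\mathsf S^2v\|^2+2v^\top\mathsf C(\mathsf CT\mathsf S)\mathsf Sv\\
&\quad\le\|\mathsf C^2v\|^2+\|\mathsf S^2v\|^2+2\|\mathsf{CS}v\|^2+4\kappa\|\mathsf Cv\|\|\mathsf Sv\|\\
&\quad\le1+2\kappa ,
\end{align*}
where we used $\mathsf C^2+\mathsf S^2=I$. Thus \eqref{eq:split} has norm at most $1+5\kappa\chi\le1+\delta$.
\end{pfof}

\begin{pfof}{Theorem~\ref{th:ptas}}
We may take $\eta\le1$ rational. Put $\delta=\eta/4$ and $\gamma=(1+\delta)^2<1+\eta$.

\emph{Step 1: reduction to bounded rank.} Stack $Z$ and $Z_S$ into $\hat Z\in\R^{2p\times n}$. The left sides of \eqref{eq:set} are $\|g_j(\hat Z)\|$, $j=1,2,3$, with $g_j$ as in Lemma~\ref{l:rank}. Let $\hat\Sigma(c)$ be the set where all three are at most $c$. By Assumption~\ref{as}, $\hat\Sigma(2)$ lies in a ball of radius $2^{\poly}$, and $\hat\Sigma(1+\delta)$ contains a ball of radius $2^{-\poly}$. Fact~\ref{f:ell} therefore yields a rational $\hat Z_0\in\hat\Sigma(1+\delta)$.

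Let $r=\min\{n,13^{\lceil8\chi/\delta\rceil}\}$. Call $(U,V)\in\R^{2p\times r}\times\R^{n\times r}$ \emph{admissible} if
\[
V^\top V=I_r,\qquad \hat Z_0+UV^\top\in\hat\Sigma(\gamma).
\]
Write $u_1,v_1$ for the first columns, and put $z=[I_p\ 0](\hat Z_0v_1+u_1)$. We claim:

\smallskip
($\ast$) for every $Z\in\Sigma$ and every unit vector $y$, some admissible pair has $v_1=y$ and $z=Zy$.
\smallskip

\noindent Indeed, lift $Z$ to $\hat Z_1\in\hat\Sigma(1)$ and apply Lemma~\ref{l:rank} to the maps $g_j/(1+\delta)$. Choose $V$ with orthonormal columns, the first being $y$, whose range contains that of $\Psi$. Then take $U=(\hat Z_1-\hat Z_0)\Psi V$.

\emph{Step 2: a bounded number of quadratic equations.} Put $F_j=g_j(\hat Z_0)$ and
\begin{gather*}
J_j=\begin{bmatrix}\gamma I&F_j\\ \ast&\gamma I\end{bmatrix}\succ0,\qquad
\Pi=\begin{bmatrix}0&I_r\\I_r&0\end{bmatrix},\\
M_j=\diag(D_jU,\,N_j^\top V),\qquad \Gamma_j=M_j^\top J_j^{-1}M_j .
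\end{gather*}
The inequality $\|g_j(\hat Z_0+UV^\top)\|\le\gamma$ means $J_j+M_j\Pi M_j^\top\succeq0$. The matrices $J_j^{-1}M_j\Pi M_j^\top$ and $\Gamma_j^{1/2}\Pi\Gamma_j^{1/2}$ have the same nonzero eigenvalues, so this is equivalent to $I+\Gamma_j^{1/2}\Pi\Gamma_j^{1/2}\succeq0$. Consequently, $(U,V)$ is admissible exactly when there are $E_j,E_j'\in\R^{2r\times2r}$ with
\begin{equation}\label{eq:quad}
V^\top V=I,\quad E_j^\top E_j=\Gamma_j,\quad I+E_j\Pi E_j^\top=E_j'E_j'^\top
\end{equation}
for $j=1,2,3$. These are $O(r^2)$ scalar quadratic equations with rational coefficients. Their solutions have norm at most $2^{\poly}$, so we may add a redundant ball constraint. They have a solution with $U=0$.

Suppose now that these constraints hold only up to an error $\nu\le1$. Recall that $\|X^{1/2}-X'^{1/2}\|\le\|X-X'\|^{1/2}$ for $X,X'\succeq0$. Together with the polar decomposition of $E_j$, this gives $(1+\nu')I+\Gamma_j^{1/2}\Pi\Gamma_j^{1/2}\succeq0$ with $\nu'=2^{\poly}\sqrt\nu$. Thus $(1+\nu')J_j+M_j\Pi M_j^\top\succeq0$, and so $\|g_j(\hat Z_0+UV^\top)\|\le\gamma(1+2\nu')$. For a small enough $\nu=2^{-\poly}$, the matrix $Z'=[I_p\ 0](\hat Z_0+UV^\top)$ therefore satisfies
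\begin{equation}\label{eq:approx}
Z'\in\Sigma(1+\eta),\qquad \|Z'v_1-z\|\le2^{\poly}\nu .
\end{equation}

\emph{Step 3: the design.} Let $\mathcal F$ be the convex set of pairs $(P,Y)$ with $\|P\|,\|Y\|\le2$ and $\mathcal L\succeq\frac\mu2I$ on $\Sigma(1+\eta)$. We test a rational pair as follows. If a norm bound or $P\succeq\frac\mu2I$ fails, we return the corresponding hyperplane. Otherwise, we use Fact~\ref{f:qp} to minimize
\[
q=v_1^\top Pv_1-z^\top\Xi P^{-1}\Xi^\top z
\]
subject to \eqref{eq:quad}, with accuracy $\nu=2^{-\poly}<\mu/4$.

If the computed value is at least $\mu/4$, we accept. The true minimum is then positive, so ($\ast$) gives $\mathcal L\succ0$ on $\Sigma$, and we return $K=YP^{-1}$.

If the computed value is below $\mu/4$, let $w=(v_1,-P^{-1}\Xi^\top Z'v_1)$. Then $w^\top\mathcal L(Z')w$ equals $q$ with $z$ replaced by $Z'v_1$. By \eqref{eq:approx}, it is less than $\frac\mu2\|w\|^2$ when $\nu$ is small enough. For this $w$ and $Z'$, the inequality $w^\top\mathcal L(Z')w\ge\frac\mu2\|w\|^2$ is linear in $(P,Y)$ and valid on $\mathcal F$. It thus separates the tested pair from $\mathcal F$.

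If $\Sigma(1+\eta)$ has margin $\mu$, then $\mathcal F$ contains a ball of radius $2^{-\poly}$, and Fact~\ref{f:ell} finds an accepted pair. If no pair is accepted, we report failure.
\end{pfof}

\begin{remark}\label{r:clean}
For a disturbance-free source, $Z_S$ is known. The proof then applies to the variable $Z$ alone, without \eqref{eq:setS}. The degree of the polynomial grows rapidly with $\chi/\eta$, so Theorem~\ref{th:ptas} is not meant as a practical algorithm.
\end{remark}

\subsection{Arbitrary bound on the target system}
We now let $\chi_T$ be arbitrary. Fix $Z_0\in\Sigma$ and $\lambda>0$, and define
\begin{align*}
R_1&=(\epsilon^{-2}I):(\lambda\mathbf A_S),& S_1&=I+\lambda\Delta_S\Delta_S^\top,\\
R_2&=\mathbf A_T,& S_2&=\Delta_T\Delta_T^\top .
\end{align*}
The first pair is an S-procedure enclosure of a Minkowski sum, of the kind studied in \cite{KS1,KS2}. Choose an integer $\ell\ge0$ with $2^{-\ell}S_1\preceq S_2\preceq2^\ell S_1$. Let $(R_k,S_k)$, $k\ge3$, list the pairs
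\[
(R_1:tR_2,\ S_1:tS_2),\qquad t=2^{-\ell},2^{-\ell+1},\dots,2^{\ell}.
\]
Consider the following LMI in $P$, $Y$ and scalars $\tau_k\ge0$:
\begin{equation}\label{eq:lmi}
\begin{bmatrix}
P-\sum_k\tau_kS_k&Z_0^\top\Xi&0\\
\ast&P&2\Xi^\top\\
\ast&\ast&\sum_k\tau_kR_k
\end{bmatrix}\succ0 .
\end{equation}

\begin{theorem}\label{th:lmi}
Put $\alpha=(1+\lambda\|\Delta_S\|^2)^{1/2}$ and $\beta=(1+\|\Delta_S^{-1}\|^2/\lambda)^{1/2}$.
\begin{itemize}
\item[(i)] If \eqref{eq:lmi} holds, then $K=YP^{-1}$ stabilizes every system in $\Sigma$.
\item[(ii)] If $\Sigma(6\alpha,6\beta,6)$ is quadratically stabilizable, then \eqref{eq:lmi} is feasible.
\item[(iii)] Fix $c_\epsilon,c_S,c_T\ge10$. On instances with $100\chi_S\le c_\epsilon c_S$, there is a polynomial-time design method with loss $(c_\epsilon,c_S,c_T)$.
\end{itemize}
\end{theorem}

The proof uses the set $\mathcal B=\{H: H^\top R_kH\preceq S_k,\ k=1,2\}$ and the following lemma, which is proved in the Appendix.

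\begin{lemma}\label{l:gauss}
Let $x,h\in\R^p$ and $y\in\R^n$ be jointly Gaussian with mean zero, and let $\E\,h^\top R_kh\le\E\,y^\top S_ky$ for all $k$. Put $\rho=\pi(1+\sqrt2)^{1/2}<5$. There is a random $H\in\mathcal B$ with $2\,\E\,x^\top h\le\rho\,\E\,x^\top Hy$.
\end{lemma}

\begin{pfof}{Theorem~\ref{th:lmi}}
We first show that
\begin{equation}\label{eq:sand}
\Sigma\subseteq Z_0+2\mathcal B,\qquad Z_0+\rho\mathcal B\subseteq\Sigma(6\alpha,6\beta,6).
\end{equation}
Let $Z\in\Sigma$ and $H=(Z-Z_0)/2$. By \eqref{eq:set} and the triangle inequality, $H^\top R_2H\preceq S_2$. Likewise, $H=H_\epsilon+H_S$ with $\|H_\epsilon\|\le\epsilon$ and $H_S^\top\mathbf A_SH_S\preceq\Delta_S\Delta_S^\top$. Then \eqref{eq:par} gives $H^\top R_1H\preceq S_1$.

Conversely, the minimizer in \eqref{eq:par} splits any $H\in\mathcal B$ as $H_\epsilon+H_S$ with
\[
\epsilon^{-2}H_\epsilon^\top H_\epsilon+\lambda H_S^\top\mathbf A_SH_S\preceq S_1 .
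\]
Here $S_1\preceq\alpha^2I$ and $S_1\preceq\beta^2\lambda\Delta_S\Delta_S^\top$. The triangle inequality gives $Z_0+\rho H\in\Sigma(1+\rho\alpha,1+\rho\beta,1+\rho)$, which proves \eqref{eq:sand}.

(i) Let $H\in\mathcal B$. Each splitting $y=y_1+y_2$ induces a splitting of $Hy$, so \eqref{eq:par} gives $H^\top R_kH\preceq S_k$ for every $k$. Evaluating \eqref{eq:lmi} on the vectors $(y,\xi,Hy)$ now gives $\mathcal L(Z_0+2H)\succ0$.

(ii) Fix $(P,Y)$ with $\mathcal L\succ0$ on $Z_0+\rho\mathcal B$, and suppose that no $\tau\ge0$ satisfies \eqref{eq:lmi}. By separation, some nonzero $X\succeq0$ has nonpositive inner product with the matrix in \eqref{eq:lmi} for all $\tau\ge0$. Let $(y,\xi,h)$ be Gaussian with mean zero and covariance $X$. Put $w=(y,\xi)$ and $x=-\Xi\xi$. Then
\[
\E\,w^\top\mathcal L(Z_0)w\le4\,\E\,x^\top h,\qquad \E\,h^\top R_kh\le\E\,y^\top S_ky
\]
for all $k$. Since $R_1\succ0$ and $X\ne0$, the vector $w$ is not almost surely zero. For the matrix $H$ of Lemma~\ref{l:gauss},
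\[
\E\,w^\top\mathcal L(Z_0+\rho H)w=\E\,w^\top\mathcal L(Z_0)w-2\rho\,\E\,x^\top Hy\le0,
\]
which is a contradiction.

(iii) Multiply $\epsilon,\Delta_S,\Delta_T$ by $1.01$. As in Step~1 above, a rational $Z_0$ in the enlarged set can be computed. For the enlarged bounds, choose $\lambda$ as a power of two with
\[
60\|\Delta_S^{-1}\|^2/c_S^2\le\lambda\le c_\epsilon^2/(60\|\Delta_S\|^2).
\]
This is possible because the endpoints have ratio greater than $2$. Then $6.06\alpha\le c_\epsilon$ and $6.06\beta\le c_S$, and \eqref{eq:lmi} has polynomial bit length.

Suppose that the original set $\Sigma(c_\epsilon,c_S,c_T)$ has margin $\mu$. The proof of (ii) remains valid with the two diagonal blocks $P$ replaced by $P-\frac\mu2I$. It gives multipliers with $\sum_k\tau_kS_k\preceq I$, hence $\tau_k\le2^{\poly}$. After increasing $\tau_1$ by $\mu/(4\|S_1\|)$, the matrix in \eqref{eq:lmi} dominates $2^{-\poly}I$. The feasible set thus contains a ball of radius $2^{-\poly}$ within distance $2^{\poly}$ of the origin, and Fact~\ref{f:ell} finds a solution.
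\end{pfof}

\subsection{A matching lower bound}

\begin{theorem}\label{th:hard}
For every $c_T\ge1$ there is a constant $\kappa(c_T)$ with the following property. Fix $c_\epsilon,c_S\ge1$ and
\[
\chi\ge\kappa(c_T)\,c_\epsilon c_S\min\{c_\epsilon,c_S\}.
\]
On instances with $\chi_S\le\chi$, unrestricted $\chi_T$ and fewer than $n$ target samples, it is NP-hard to distinguish between two cases:
\begin{itemize}
\item[(a)] $\Sigma$ contains a system that is not stabilizable;
\item[(b)] $\Sigma(c_\epsilon,c_S,c_T)$ has margin $\mu$.
\end{itemize}
\end{theorem}

A design method with loss $(c_\epsilon,c_S,c_T)$ must report failure in case (a) and return a gain in case (b). Theorems~\ref{th:lmi} and~\ref{th:hard} therefore determine the order of the optimal loss.

\begin{corollary}\label{c:theta}
Fix $C\ge10$ and consider all instances with $\chi_S\le\chi$. Each of the losses $(c,C,C)$ and $(C,c,C)$ is attainable in polynomial time if $c\ge10\chi$. Unless $\mathrm P=\mathrm{NP}$, neither is attainable in polynomial time if $1\le c\le\chi/(C^2\kappa(C))$.
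\end{corollary}

Theorem~\ref{th:hard} rests on the next lemma, also proved in the Appendix.

\begin{lemma}\label{l:gadget}
For every integer $c_3\ge1$ there is an integer $K_0$ such that the following holds for all fixed integers $c_1,c_2\ge1$. From a Boolean formula one can compute, in polynomial time, nonsingular rational matrices $L_j,R_j\in\R^{d\times d}$, $j=1,2,3$, and rational matrices $M,N$ with these properties, where $|H|_j=\|L_jHR_j\|$:
\begin{itemize}
\item[(i)] $\cond(L_1L_2^{-1})\le K_0^3c_1c_2^2$.
\item[(ii)] If the formula is satisfiable, then $MHN$ has the eigenvalue $1$ for some $H$ with $|H|_j\le\frac12$ for all $j$.
\item[(iii)] Otherwise, $\|MHN\|\le\frac18$ whenever $|H|_j\le c_j$ for all $j$.
\end{itemize}
\end{lemma}

\begin{pfof}{Theorem~\ref{th:hard}}
Apply Lemma~\ref{l:gadget} with $c_3=\lceil c_T\rceil$, and with $c_1\ge c_2$ equal to $\lceil c_\epsilon\rceil+2$ and $\lceil c_S\rceil+2$ in decreasing order. Rename the indices $1,2$ as $\epsilon,S$ accordingly, and the index $3$ as $T$. Put $Q=L_\epsilon L_S^{-1}$ and $\kappa(c_T)=64K_0^3$, so that $\cond(Q)\le\chi$. Dividing $L_S$ and multiplying $R_S$ by the same large integer, we may assume $\|Q^{-1}\|\le1/c_\epsilon$. Fix integers
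\[
\gamma\ge c_S\|Q\|,\qquad \Lambda\ge c_T\|L_SL_T^{-1}\|,
\]
and put $F=R_\epsilon^{-1}N$ and $G=ML_\epsilon^{-1}$. None of these depends on the distance bound $\epsilon\le1/\gamma$, which is chosen last.

\emph{Source data.} Let $n=m=3d$ and split the state as $x=(x^1,x^2,x^3)$. Take
\[
A_0=\begin{bmatrix}0&0&\epsilon^{-1}FG\\0&0&0\\0&0&0\end{bmatrix},\quad
\begin{aligned}B_0&=\tfrac\epsilon2I,\\ \Delta_S&=\epsilon\diag(Q,Q,Q).\end{aligned}
\]
Then $\chi_S\le\chi$. Let $\gamma_i=1$ for the coordinates of $x^2$ and $\gamma_i=\gamma$ for the others. Run $(A_0,B_0)$ from the origin without disturbance. For each coordinate vector $e_i$ in turn, apply the input $2\gamma_ie_i/\epsilon$ followed by two zero inputs. The states visited are $\gamma_ie_i$, $\gamma_iA_0e_i$ and $0$.

Each sample is supported on one of $x^1,x^2,x^3,u$. Hence $\mathbf A_S$ is block diagonal. Its $x^2$ block is $I$, and its other blocks dominate $\gamma^2I$.

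\emph{Target data.} Use zero inputs. Let $x^3=0$ throughout, and let $(x^1,x^2)$ run through the $2d$ columns of
\[
W=\begin{bmatrix}R_\epsilon^{-1}R_T&-\Lambda R_\epsilon^{-1}R_S\\0&\Lambda I\end{bmatrix}
\]
and end at $0$. Put $\Delta_T=\diag(\varrho I_{2d},\,\epsilon L_\epsilon L_T^{-1})$ with an integer $\varrho\ge2\|W\|$.

For a candidate target $(A,B)$, define $H$ by $A_{31}=\epsilon L_\epsilon HR_\epsilon$. The third block row of the weighted residual $\Delta_T^{-1}([A\ B]W_T-X_{T1})$ is
\begin{equation}\label{eq:res}
\big[\,L_THR_T\quad \Lambda L_T(\epsilon^{-1}L_\epsilon^{-1}A_{32}-HR_S)\,\big].
\end{equation}

\emph{Satisfiable formulas.} Let $|H|_j\le\frac12$ for all $j$. Form $A$ from $A_0$ by inserting $A_{31}=\epsilon L_\epsilon HR_\epsilon$ and $A_{32}=\epsilon L_\epsilon HR_S$, and let $B=0$. We check that this system lies in $\Sigma$.

As its source, take $(A_0,B_0)$ with only $A_{32}$ inserted. The weighted source residual has norm $|H|_S\le1$. The distance between the two systems is at most $\|A_{31}\|+\|B_0\|\le\epsilon$. By \eqref{eq:res}, the weighted target residual has norm at most $\|W\|/\varrho+|H|_T\le1$.

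Taking $H=0$ shows that Assumption~\ref{as} holds for every formula. If the formula is satisfiable, take $H$ from Lemma~\ref{l:gadget}(ii). The matrices $A_{13}A_{31}$ and $\epsilon^{-1}GA_{31}F=MHN$ have the same nonzero eigenvalues. Hence $A$ has the eigenvalue $1$. Since $B=0$, case (a) holds.

\emph{Unsatisfiable formulas.} Let $(A,B)\in\Sigma(c_\epsilon,c_S,c_T)$, with source $[A_0\ B_0]+E$. Then $E\mathbf A_SE^\top\preceq c_S^2\Delta_S\Delta_S^\top$. So the $x^2$ block column of $E$ has norm at most $\gamma\epsilon$, the rest of $E$ has norm at most $\epsilon$, and $\|Q^{-1}E_{32}\|\le c_S\epsilon$. With $b=c_\epsilon+\gamma+1$, it follows that
\begin{gather*}
\|A-A_0\|\le b\epsilon,\qquad |H|_\epsilon\le c_\epsilon+1,\\
\|Q^{-1}A_{32}\|\le(c_S+1)\epsilon .
\end{gather*}
The matrix \eqref{eq:res} has norm at most $c_T$. Its first block gives $|H|_T\le c_T$. Its second block gives $\|\epsilon^{-1}Q^{-1}A_{32}-L_SHR_S\|\le1$, so $|H|_S\le c_S+2$. Lemma~\ref{l:gadget}(iii) now yields
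\begin{equation}\label{eq:gain}
\|\epsilon^{-1}GA_{31}F\|\le\tfrac18 .
\end{equation}

It remains to construct a common Lyapunov function. Use $x^3/\epsilon$ as the third coordinate, again denoted by $x^3$. Up to a matrix of norm $O(b\epsilon)$, the open-loop dynamics become
\begin{equation}\label{eq:lim}
x^1_+=FGx^3,\quad x^2_+=0,\quad x^3_+=\epsilon^{-1}(A_{31}x^1+A_{32}x^2).
\end{equation}
With the pseudoinverse $F^\dagger$, let $\phi=F^\dagger x^1$ and $\psi=(x^1-F\phi,\,x^2)$. Define
\[
\mathcal W(x)=\|\phi\|^2+4\|Gx^3\|^2+\sigma^2\|x^3\|^2+\zeta\|\psi\|^2,
\]
where $\sigma=1/(4b(1+\|F\|))$ and $\zeta=32b^2\|G\|^2+8\sigma^2b^2$. Along \eqref{eq:lim}, we have $\psi_+=0$ and $\|\phi_+\|\le\|Gx^3\|$. By \eqref{eq:gain},
\begin{align*}
\|Gx^3_+\|&\le\tfrac18\|\phi\|+b\|G\|\|\psi\|,\\
\|x^3_+\|&\le b\|F\|\|\phi\|+b\|\psi\|.
\end{align*}
Using $(s+t)^2\le2s^2+2t^2$, we obtain $\mathcal W(x_+)\le\frac14\mathcal W(x)$.

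The form $\mathcal W$ depends neither on $(A,B)$ nor on the value of $\epsilon$, and its eigenvalues lie in $[2^{-\poly},2^{\poly}]$. For a small enough $\epsilon=2^{-\poly}$, the full dynamics therefore satisfy $\mathcal W(x_+)\le\frac12\mathcal W(x)$.

Let $P$ be the inverse of the matrix of $\mathcal W$ in the original coordinates, scaled to norm $1$, and let $Y=0$. Then $APA^\top\preceq\frac12P$. Hence $\mathcal L\succeq\frac14\diag(P,P)\succeq\mu I$ for a suitable $\mu=2^{-\poly}$, which we include in the instance. This is case (b).
\end{pfof}

\begin{remark}
The ball of \cite[Lemma~2]{Li} discards two shapes: that of $\mathbf A_S$ and that of the source disturbance bound. By Theorem~\ref{th:lmi}, there is no need to discard the first. Replacing $\Delta_S$ by $\|\Delta_S\|I$ costs a factor $\chi_S$ on the source bound. Corollary~\ref{c:theta} shows that this cost has the optimal order when the other two factors are fixed and $\chi_T$ is unrestricted. In our hard instances $\chi_T$ is exponentially large. By Theorem~\ref{th:ptas}, it cannot stay bounded unless $\mathrm P=\mathrm{NP}$.
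\end{remark}

\section{Case Studies}\label{s:cases}
Both examples have $n=m=1$, so every nonzero disturbance bound has condition number $1$.

\subsection{First order system with a disturbance-free source}
Take the source $(A_S,B_S)=(1,0)$ and $\epsilon=\Delta_T=\sqrt2$. The single target sample is $x_T(0)=1$, $u_T(0)=0$, $x_T(1)=-1$. If both bounds are multiplied by $c$, every possible target has $|A|\le\sqrt2c-1$. Thus $K=0$ is quadratically stabilizing for all $1\le c<\sqrt2$.

The LMI of \cite[Theorem~1]{Li} would give $P>0$, $K$ and multipliers such that, for all $(A,B)$,
\begin{multline*}
P(A+BK)^2-P\\
<\tau_S\big((A-1)^2+B^2-2\big)+\tau_T\big((A+1)^2-2\big).
\end{multline*}
Adding this inequality at $(1,0)$ and at $(-1,0)$ gives $0<0$. That LMI therefore loses a common factor of at least $\sqrt2$, whereas Remark~\ref{r:clean} gives $1+\eta$.

\subsection{First order system with a noisy source}
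For $L>2$, let the source states be $L,0,0$ under the inputs $0,1$. Let the target states be $0,0$ under the input $1$. Take $\Delta_S=\Delta_T=1$ and $\epsilon=1/L$. Then $\mathbf A_S=\diag(L^2,1)$, and every system in $\Sigma(c)$ has $|A|\le2c/L$. So $\Sigma(c)$ is quadratically stabilizable for $c<L/2$.

The ball of \cite[Lemma~2]{Li} has center $0$ and radius $1+1/L$. It contains the unstabilizable system $(1,0)$, which is consistent with the target data. Hence the LMI of \cite[Theorem~2]{Li} is infeasible for every $L$, and its loss is unbounded. By Theorem~\ref{th:lmi}(ii), the LMI \eqref{eq:lmi} with $\lambda=1$ is feasible for all $L\ge17$.

\section{Conclusion}\label{s:concl}
We have quantified how far transfer stabilization from a noisy source can be improved in polynomial time. If both disturbance bounds have bounded condition number, the loss relative to quadratic stabilization can be brought to any fixed factor above $1$. If only the source bound has condition number at most $\chi$, and a fixed factor of at least $10$ is allowed on the disturbance bounds, then the optimal loss on the distance has order $\chi$ unless $\mathrm P=\mathrm{NP}$.

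Our bounds do not match when the loss is shared. For $c_\epsilon=c_S$ and fixed $c_T\ge10$, they place the optimum between the orders $\chi^{1/3}$ and $\chi^{1/2}$. Closing this gap, and turning Lemma~\ref{l:rank} into a practical algorithm, remain open.

\appendix
The first proof includes the finite-dimensional case of the Sedaev--Sparr construction of a positive interpolating operator \cite{Spa}.

\begin{pfof}{Lemma~\ref{l:gauss}}
Change coordinates in $h$ and $y$, and dually in $x$, so that $R_1=I$, $R_2=\diag(r_i)$, $S_1=I$ and $S_2=\diag(s_j)$. Then $r_i\ge0$ and $2^{-\ell}\le s_j\le2^\ell$. Put $\theta=(1+\sqrt2)^{1/2}$, $a_i=\E h_i^2/\theta^2$ and $b_j=\E y_j^2$. We claim that
\begin{equation}\label{eq:conc}
\textstyle\sum_ia_i\varphi(r_i)\le\sum_jb_j\varphi(s_j)
\end{equation}
for every nonnegative, nondecreasing, concave and piecewise linear $\varphi$ on $[0,\infty)$.

Such a function is a nonnegative combination of $1$, $r$ and functions $\min\{1,tr\}$ with $t>0$. The hypotheses for $k=1,2$ cover $1$ and $r$. They also cover $t>2^\ell$ and $t<2^{-\ell}$, where all $ts_j$ lie on the same side of $1$. For the remaining $t$, choose a grid value $t'$ within a factor $\sqrt2$ of $t$. Then
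\begin{align*}
\min\{1,tr\}&\le\Big(1+\frac t{t'}\Big)\frac{t'r}{1+t'r},\\
\frac{t's}{1+t's}&\le\max\Big\{1,\frac{t'}t\Big\}\min\{1,ts\}.
\end{align*}
The two constants have product at most $\theta^2$. So the hypothesis for the pair indexed by $t'$ proves \eqref{eq:conc}.

Next, there are numbers $\omega_{ij}\ge0$ with
\[
\textstyle\sum_j\omega_{ij}=a_i,\quad\sum_i\omega_{ij}\le b_j,\quad\sum_i\omega_{ij}r_i\le b_js_j .
\]
Otherwise, Farkas' lemma would give $u_j,v_j\ge0$ such that $\varphi(r)=\min_j(u_j+v_jr)$ satisfies $\sum_ia_i\varphi(r_i)>\sum_jb_j(u_j+v_js_j)$. This contradicts \eqref{eq:conc}.

Define $H^0_{ij}=\omega_{ij}/\sqrt{a_ib_j}\ge0$, with $0/0=0$. Then $\sum_jH^0_{ij}\sqrt{b_j}=\sqrt{a_i}$. By the Cauchy--Schwarz inequality, $(H^0v)_i^2\le\sum_j\omega_{ij}v_j^2/b_j$ for every $v$. Summing with the weights $1$ and $r_i$ shows that $H^0\in\mathcal B$. Hence $H=\diag(\sgn x)H^0\diag(\sgn y)$ lies in $\mathcal B$ as well.

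Standard Gaussians $g,g'$ with correlation $t$ satisfy $\E|gg'|=\frac2\pi(\sqrt{1-t^2}+t\arcsin t)\ge\frac2\pi$. Therefore
\begin{align*}
\E\,x^\top Hy&=\sum_{i,j}H^0_{ij}\,\E|x_iy_j|\\
&\ge\frac2\pi\sum_i\sqrt{a_i\,\E x_i^2}\ \ge\ \frac2{\pi\theta}\,\E\,x^\top h .
\end{align*}
Since $\rho=\pi\theta$, this is the assertion.
\end{pfof}

\medskip
The second proof uses the collision form of label cover \cite{DS}. Its three norms force $H$ to respect, approximately, one subspace, a chain of two subspaces, and a long chain. This pattern is suggested by the classification of triples of flags in \cite{MWZ}, although no result of that paper is needed.

\begin{pfof}{Lemma~\ref{l:gadget}}
\emph{Step 1: a hard linear family.} Put $\vartheta=1/(64(c_3+1))$ and apply Fact~\ref{f:lc} with $s=\vartheta^4$. Taking disjoint copies of the graph, we may assume that $|\mathcal V|$ is a perfect square.

Let $\mathcal P$ be the set of vectors $\delta=(\delta_v)_{v\in\mathcal U\cup\mathcal V}$ with $\delta_v\in\R^a$ and $\|\delta_v\|_1\le1$. Write $\delta_{\mathcal V}$ for the part indexed by $\mathcal V$. Define the linear map $f$ by
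\[
f(\delta)_{v,i}=\frac1{\deg v}\sum_{e=(u,v)}\ \sum_{l:\pi_e(l)=i}\delta_{u,l},\qquad v\in\mathcal V,
\]
and put
\[
\Phi(\delta)=|\mathcal V|^{-1/2}\begin{bmatrix}0&\vartheta\,\delta_{\mathcal V}^\top\\ \vartheta^{-1}f(\delta)&0\end{bmatrix}.
\]
Each coordinate of $\delta$ has a coefficient matrix of rank at most one. Thus $\Phi(\delta)=M_1\diag(\delta)M_2$ for explicit rational $M_1,M_2$.

If a labeling satisfies all edges, its indicator vector $\delta\in\mathcal P$ has $f(\delta)=\delta_{\mathcal V}$. Then $\Phi(\delta)$ has the eigenvalue $1$.

Suppose instead that the formula is unsatisfiable. The function $\|f(\delta)\|^2$ is convex and $f$ has nonnegative coefficients, so its maximum on $\mathcal P$ is attained at the indicator of a labeling. There each $f(\delta)_v$ is a probability vector, and hence
\[
\|f(\delta)\|^2\le\textstyle\sum_v\max_if(\delta)_{v,i}\le s|\mathcal V| .
\]
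The last inequality follows by giving each $v\in\mathcal V$ a maximizing label. Since also $\|\delta_{\mathcal V}\|^2\le|\mathcal V|$, we obtain
\begin{equation}\label{eq:sound}
\|\Phi(\delta)\|\le\vartheta\quad\text{for all }\delta\in\mathcal P .
\end{equation}

\emph{Step 2: the three norms.} Let $k=a+2^a$. For $\xi\in\R^a$, let $\iota(\xi)\in\R^k$ list the entries of $\xi$, followed by all sums $\sum_l\pm\xi_l$. Then $\|\iota(\xi)\|_\infty=\|\xi\|_1$. Let $\Pi$ and $\Pi_1$ be the orthogonal projections of $\R^k$ onto the range of $\iota$ and onto $\operatorname{span}\{\mathbf 1\}$. Put $\kappa_j=K_0c_j$ for $j=1,2$, with $K_0$ to be fixed below, and put $d=2k|\mathcal U\cup\mathcal V|$.

The matrices $L_1$, $L_2$, $R_2$ and $T$ are block diagonal, with the following $2k\times2k$ block for every vertex:
\begin{align*}
L_1&:\ \diag(\kappa_1I,\ I),\qquad\qquad T:\ \begin{bmatrix}I&I\\I&-I\end{bmatrix},\\
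L_2&:\ \diag\big(\Pi+\kappa_2(I-\Pi),\ \kappa_2^2I\big),\\
R_2&:\ \diag\big(\Pi_1+\kappa_2^{-1}(I-\Pi_1),\ \kappa_2^{-2}I\big).
\end{align*}
Let $R_1=L_1^{-1}$. The symmetric matrix $L_1L_2^{-1}$ has the eigenvalues $\kappa_1$, $\kappa_1/\kappa_2$ and $\kappa_2^{-2}$, which proves (i).

Order the $d$ coordinates vertex by vertex, and within a vertex as $1,\dots,k,2k,2k-1,\dots,k+1$. Let $o(i)$ be the position of coordinate $i$. Put $\Omega=\diag(\omega^{-o(i)})$ for an integer
\[
\omega\ge\max\{K_0c_3,\ 64d(c_3+\kappa_1c_1)\|M_1\|\|M_2\|\}.
\]
Let $J$ select the first $a$ coordinates of every vertex, and define
\begin{align*}
L_3&=\Omega^2T^{-1},&R_3&=L_3^{-1},\\
M&=4M_1J\Omega T^{-1},&N&=T\Omega^{-1}J^\top M_2 .
\end{align*}
All these matrices have polynomial bit length. With $\Gamma=T^{-1}HT$,
\begin{equation}\label{eq:read}
\begin{gathered}
|H|_3=\|\Omega^2\Gamma\Omega^{-2}\|,\\
MHN=4M_1J\,\Omega\Gamma\Omega^{-1}J^\top M_2 .
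\end{gathered}
\end{equation}

\emph{Step 3: proof of (ii).} Let $\delta$ be the indicator of a satisfying labeling. Let $H$ be diagonal, with the block $\diag(X,X)$ at vertex $v$, where $X=\frac14\diag(\iota(\delta_v))$. Then $\Gamma=H$, so $MHN=\Phi(\delta)$ and $|H|_1,|H|_3\le\frac14$.

Since $X\mathbf 1$ lies in the range of $\iota$, we have $(I-\Pi)X\Pi_1=0$. The block of $L_2HR_2$ at $v$ is therefore
\[
\diag\big(X\Pi_1+(\kappa_2^{-1}\Pi+I-\Pi)X(I-\Pi_1),\ X\big),
\]
and $|H|_2\le\frac12$.

\emph{Step 4: proof of (iii).} Let $|H|_j\le c_j$ for all $j$. Since $T/\sqrt2$ is orthogonal, $\|\Gamma\|=\|H\|\le\kappa_1c_1$. By \eqref{eq:read},
\begin{equation}\label{eq:tri}
|\Gamma_{ii'}|\le c_3\,\omega^{-2(o(i')-o(i))}\quad\text{if }o(i')\ge o(i).
\end{equation}
These two bounds show that every off-diagonal entry of $\Omega\Gamma\Omega^{-1}$ has modulus at most $(c_3+\kappa_1c_1)/\omega$. Let $\delta$ be the diagonal of $J\Gamma J^\top$. By the choice of $\omega$,
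\begin{equation}\label{eq:err}
\|MHN\|\le4\|\Phi(\delta)\|+\tfrac1{16}.
\end{equation}

It remains to bound $\delta$. Fix a vertex $v$. Write $H_{ij}$ and $\Gamma^{ij}$, $i,j\in\{1,2\}$, for the $k\times k$ parts of the diagonal blocks of $H$ and $\Gamma$ at $v$. Below, $\approx$ means equality up to $1/K_0$ times a constant that depends only on $a$.

The bound $|H|_1\le c_1$ gives $H_{12}\approx0$. The bound $|H|_2\le c_2$ gives $H_{21}\approx0$ and $(I-\Pi)H_{11}\mathbf 1\approx0$. Consequently,
\[
\Gamma^{12}\approx\tfrac12(H_{11}-H_{22}),\qquad
\Gamma^{11}\approx\Gamma^{22}\approx\tfrac12(H_{11}+H_{22}).
\]
By \eqref{eq:tri}, $\Gamma^{12}\approx0$, so $\Gamma^{11}\approx\Gamma^{22}\approx H_{11}$. Also by \eqref{eq:tri}, the entries of $\Gamma^{11}$ above the diagonal are $\approx0$. So are those of $\Gamma^{22}$ below the diagonal, because the order is reversed there. Thus $H_{11}\approx\diag(g)$, where $g$ is the diagonal of $\Gamma^{11}$ and $\|g\|_\infty\le c_3$.

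It follows that $(I-\Pi)g\approx0$. The first $a$ entries of $g$ form $\delta_v$, so $g\approx\iota(\delta_v)$. For a large enough $K_0$, depending only on $a$ and hence only on $c_3$, we conclude that $\|\delta_v\|_1\le c_3+1$ for every $v$. Finally, \eqref{eq:sound} and \eqref{eq:err} give $\|MHN\|\le4(c_3+1)\vartheta+\frac1{16}=\frac18$.
\end{pfof}

\end{document}
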